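# The Cost of Limited-Memory Stochastic BFGS, and Why Only BFGS Has a Two-Loop Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-loop recursion applies an L-BFGS matrix with $r$ curvature pairs in dimension $d$ at cost $O(dr)$. The Bayesian variant L-S-BFGS of Carlon, Espath, and Tempone uses nested loops and costs $O(dr^2)$. We ask whether this gap is intrinsic, and we answer the question for a class of rational updates that contains S-BFGS and the Broyden family. An update either has a two-loop recursion or needs $\Omega(r^2)$ inner products, and BFGS is the only secant update in the class that has one. In arithmetic operations, one L-S-BFGS product is as hard as matrix multiplication, however small the noise parameter. Nevertheless, along a sliding window of pairs, exact L-S-BFGS runs in $8dr+O(d+r^2)$ multiplications per iteration. We identify two families of updates with such a linear cost. For any other update in the class, a linear cost would give a cubic-time algorithm for counting 4-cliques.

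## 1. Introduction

Limited-memory quasi-Newton methods store the last $r$ curvature pairs and use them to multiply a vector by an approximate inverse Hessian. For BFGS, two passes over the pairs suffice [17]. This economy is one of the main reasons that L-BFGS is preferred to its competitors.

Carlon, Espath, and Tempone [5] derive a stochastic BFGS update (S-BFGS) as a maximum a posteriori estimate. It has the same form as BFGS, is affine in the current matrix, and tends to BFGS as the noise vanishes. Yet their limited-memory version (L-S-BFGS) is quadratic in $r$, as they note in their conclusion. Has a two-loop recursion been overlooked, or does accounting for noise destroy it?

### 1.1. Background

The S-BFGS formula, with a different choice of penalty, also appears in the work of Irwin and Haber [11]. Byrd, Nocedal, and Schnabel [4] introduced compact representations of limited-memory matrices. Erway and Marcia [10] and DeGuchy, Erway, and Marcia [7] treated the Broyden family, at a cost of $O(dr+r^3)$ per iteration when inner products are stored. Erway and Marcia point out that no two-loop recursion is known for the other members of this family. Vlček and Lukšan [19] do run the two loops for such updates, but on transformed vectors that depend on the intermediate matrices. To our knowledge, no lower bound has been proved for any of these products.

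Our proofs borrow several ideas:

- Bounding information by a Hessian rank goes back to Abelson [1].
- Extracting a matrix product by differentiation is due to Strassen [18] and Baur and Strassen [2].
- Musco et al. [16] reduce triangle detection to accurate numerical linear algebra, and clique reductions for dynamic problems appear in, e.g., [12].
- Propagating a low-rank difference of Riccati solutions is the idea behind the Chandrasekhar recursions [15].

One case of Theorem 1 reduces to a query bound for linear systems. Such bounds are known in related models [6, 8, 14]. We prove the version that we need and claim no novelty for that step.

### 1.2. Contributions

We show that the cost of an update is governed by two identities on its coefficients, which define *flat* and *Riccati* rules (Section 2.1). The table gives the results for $d>2r$.

| Rule | Examples | Inner products, one product | Arithmetic, one product | Sliding window, per iteration |
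|---|---|---|---|---|
| Flat and Riccati | BFGS | at most $3r$ | $O(dr)$ | $O(dr)$ |
| Flat only | S-BFGS | $\Theta(r^2)$ | as matrix multiplication | $O(dr)$ |
| Riccati only | DFP, SR1, Hoshino | $\Theta(r^2)$ | at least ridge regression | $O(dr)$ |
| Neither | Broyden with constant $\phi\ne0,1$ | $\Theta(r^2)$ | as matrix multiplication | 4-clique-hard |

The first row is classical. The inner-product bounds (Theorem 1) are unconditional. The hardness statements in the last two columns are reductions (Theorems 2 and 3).

### 1.3. Problem formulation

A *rule* is a matrix of real rational functions,
$$C(\sigma,q)=\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix}.$$
Given pairs $s_i,y_i\in\mathbb R^d$, it generates
$$H_i=H_{i-1}+[s_i,\;H_{i-1}y_i]\,C(\sigma_i,q_i)\,[s_i,\;H_{i-1}y_i]^\top,\qquad \sigma_i=s_i^\top y_i,\quad q_i=y_i^\top H_{i-1}y_i. \tag{1}$$
We take $H_0=I$ unless stated otherwise. The pairs are *admissible* if every $\sigma_i$ is positive and no $(\sigma_i,q_i)$ is a pole of $C$.

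The S-BFGS rule is
$$\alpha=\frac{1+q/(\sigma+\tau)}{\sigma+\tau/2},\qquad \beta=-\frac1{\sigma+\tau},\qquad\gamma=0, \tag{2}$$
where $\tau=\rho/p>0$ is the likelihood parameter divided by the precision of the pair. Our algorithms allow $\tau$ to vary between pairs. Our lower bounds hold even when it is constant.

The secant equation $H_iy_i=s_i$ holds identically exactly when $\alpha\sigma+\beta q=1$ and $\beta\sigma+\gamma q=-1$. This gives the Broyden family
$$\alpha=\frac1\sigma+\frac{\phi q}{\sigma^2},\qquad\beta=-\frac\phi\sigma,\qquad\gamma=-\frac{1-\phi}{q},\qquad \phi=\phi(\sigma,q). \tag{3}$$
BFGS, DFP, SR1, and Hoshino's update have $\phi=1$, $0$, $\sigma/(\sigma-q)$, and $\sigma/(\sigma+q)$, respectively.

We study two tasks. A *single product* is the computation of $H_rz$ from $r$ pairs and a vector $z$. In the *sliding-window* task, iteration $k$ supplies a new pair and a vector $z_k$. The output is the product of $z_k$ with the matrix built from $H_0$ and the last $\min(k,r)$ pairs. Every window is assumed admissible.

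## 2. Linear-cost formulation of limited-memory stochastic BFGS

### 2.1. Flat and Riccati rules

With $e_2=(0,1)^\top$, define the *defect* of a rule as
$$\Delta=\partial_qC-Ce_2e_2^\top C=\begin{pmatrix}\partial_q\alpha-\beta^2&\partial_q\beta-\beta\gamma\\ \partial_q\beta-\beta\gamma&\partial_q\gamma-\gamma^2\end{pmatrix}.$$
The rule is *Riccati* if $\Delta\equiv0$. It is *flat* if $\gamma\equiv0$ and $\partial_q\beta\equiv0$.

S-BFGS is flat but not Riccati, because
$$\Delta_{11}=\delta:=\frac{\tau}{(\sigma+\tau)^2(2\sigma+\tau)}>0. \tag{4}$$
For the family (3), substitution gives
$$\Delta=\big(\phi(1-\phi)+q\,\partial_q\phi\big)\begin{pmatrix}1/\sigma\\-1/q\end{pmatrix}\begin{pmatrix}1/\sigma\\-1/q\end{pmatrix}^{\!\top}.$$
Thus BFGS, DFP, SR1, and Hoshino's update are Riccati, whereas a constant $\phi\neq0,1$ is not. The only flat member of (3) is BFGS.

### 2.2. Derivation of the sliding-window L-S-BFGS method

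For a flat rule, (1) can be written as
$$H_i=V_i^\top H_{i-1}V_i+\theta_is_is_i^\top,\qquad V_i=I+\beta_iy_is_i^\top,\qquad\theta_i=\alpha(\sigma_i,q_i)-\beta_i^2q_i, \tag{5}$$
where $\beta_i=\beta(\sigma_i)$. For S-BFGS this form appears in [5, 11], and $\theta_i=(\sigma_i+\tau_i/2)^{-1}+\delta_iq_i$.

Once the weights $\theta_i$ are known, (5) gives a two-loop recursion. If the rule is also Riccati, the weights do not depend on $q_i$, so a product takes $3r$ inner products, including the $\sigma_i$. Otherwise the weights are the obstacle, since discarding one pair changes all of them. Algorithm 1 recomputes them at linear cost.

> **Algorithm 1.** One sliding-window iteration for a flat rule.
>
> The memory holds $s_i,y_i,u_i\in\mathbb R^d$ and scalars $\sigma_i,\beta_i,t_{ji}$ for $j<i$. The input is $(s_k,y_k,z)$.
>
> 1. If the memory is full, let $o$ be its oldest index. Set $u_i\leftarrow u_i-\beta_ot_{oi}y_o$ for all $i>o$, and discard index $o$.
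> 2. Compute $\sigma_k,\beta_k$ and set $u_k\leftarrow y_k$. For stored $j<k$ in decreasing order, set $t_{jk}\leftarrow s_j^\top u_k$ and then $u_k\leftarrow u_k+\beta_jt_{jk}y_j$. Store index $k$.
> 3. For stored $i$ in increasing order, set $q_i\leftarrow u_i^\top H_0u_i+\sum_{j<i}\theta_jt_{ji}^2$ and compute $\theta_i$ from (5).
> 4. Set $w\leftarrow z$. For $i$ in decreasing order, set $\xi_i\leftarrow s_i^\top w$ and then $w\leftarrow w+\beta_i\xi_iy_i$.
> 5. Set $w\leftarrow H_0w$. For $i$ in increasing order, set $w\leftarrow w+(\beta_iy_i^\top w+\theta_i\xi_i)s_i$. Return $w$.

**Proposition 1.** *For every flat rule, Algorithm 1 solves the sliding-window task exactly with $8dr+O(d+r^2)$ multiplications per iteration. The matrix $H_0$ may be a different multiple of $I$ at each iteration.*

*Proof.* Let $o$ be the oldest index in the current window. The algorithm maintains
$$t_{ji}=s_j^\top V_{j+1}\cdots V_{i-1}y_i,\qquad u_i=V_o\cdots V_{i-1}y_i=y_i+\sum_{j=o}^{i-1}\beta_jt_{ji}y_j .$$
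Step 2 establishes these identities for the new pair. Since $V_j$ depends only on pair $j$, the numbers $t_{ji}$ depend neither on the window nor on $H_0$. Hence step 1 preserves the identities.

Unrolling (5) gives
$$y_i^\top H_{i-1}y_i=u_i^\top H_0u_i+\sum_{j=o}^{i-1}\theta_jt_{ji}^2,$$
which justifies step 3. Steps 4 and 5 unroll $H_iw=V_i^\top H_{i-1}(V_iw)+\theta_i(s_i^\top w)s_i$. Up to $O(d+r^2)$, the five steps cost $dr$, $2dr$, $dr$, $2dr$, and $2dr$ multiplications. ∎

For comparison, the two loops of L-BFGS cost $4dr$ multiplications, and the nested loops of [5] cost $2dr^2+O(dr)$.

### 2.3. An unbiased two-loop recursion

The defect of S-BFGS is positive, so it can be realized as a variance.

**Proposition 2.** *Run steps 4 and 5 of Algorithm 1 with $\hat\theta_i=(\sigma_i+\tau_i/2)^{-1}$ and $\hat\beta_i=\beta_i\pm\sqrt{\delta_i}$, using independent fair signs. The result is $\hat H_rz$, where $\hat H_r$ is positive definite and $\mathbb E\hat H_r$ is the L-S-BFGS matrix.*

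*Proof.* We have $\mathbb E\hat\beta_i=\beta_i$ and $\mathbb E\hat\beta_i^2=\beta_i^2+\delta_i$. By (5), the conditional mean of $\hat H_i$ is the S-BFGS update of $\hat H_{i-1}$. That update is affine, so the claim about the mean follows by induction.

For definiteness, write $x^\top\hat H_ix=(\hat V_ix)^\top\hat H_{i-1}(\hat V_ix)+\hat\theta_i(s_i^\top x)^2$ and note that $\hat V_ix=x$ when $s_i^\top x=0$. ∎

### 2.4. Sliding windows for Riccati rules

Fix $\sigma$ and write $C=C(\sigma,q)$ and $c=Ce_2$. Solving the differential equation $\Delta=0$ gives
$$C(\sigma,q+x)=C+\frac{x}{1-\gamma x}\,cc^\top. \tag{6}$$
Indeed, both sides solve the same initial value problem, and both are rational in $x$.

**Proposition 3.** *For every Riccati rule, the sliding-window task can be solved exactly in $O(dr)$ operations per iteration.*

*Proof.* Store $v_i=H_{i-1}y_i$ and $C(\sigma_i,q_i)$. By (1), a product costs $O(dr)$, and inserting a pair takes one product. It remains to handle deletion.

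Mark with a tilde the recursion without the oldest pair. Just after that pair, $\tilde H-H=UZU^\top$ with known $U\in\mathbb R^{d\times2}$ and symmetric $Z$. Suppose that such a factorization holds before a pair $(s,y)$, and put
$$l=U^\top y,\qquad x=l^\top Zl,\qquad w=UZl,\qquad g=[s,v]c,\qquad\pi=(1-\gamma x)^{-1}.$$
Then $\tilde v=v+w$ and $\tilde q=q+x$. The number $\pi$ is finite by admissibility and (6). Moreover, (6) gives $\tilde C=C+\pi x\,cc^\top$ and $\tilde Ce_2=\pi c$. After the update, the difference of the two matrices is therefore
$$UZU^\top+\pi x\,gg^\top+\pi(gw^\top+wg^\top)+\pi\gamma\,ww^\top=U_+Z_+U_+^\top,$$
where $U_+=U+gl^\top$ and $Z_+=Z+\pi\gamma Zll^\top Z$. The equality follows from $Z_+l=\pi Zl$. Each stored pair is thus refreshed in $O(d)$ operations. ∎

## 3. Lower bounds and cost analysis

We first construct curvature pairs on which a nonzero defect can be observed (Lemmas 1 and 2). The three theorems then apply this construction in three cost models. We write $\operatorname{coef}_{\mathfrak m}F$ for the coefficient of a monomial $\mathfrak m$ in the Taylor series of $F$ at the origin.

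### 3.1. Construction of the curvature pairs

Fix $\sigma_0,q_0>0$ at which $C$ is regular. We also require that each of $C$, $\Delta$, $\gamma$, and $\partial_q\beta$ is nonzero there, unless it vanishes identically. Such points are dense.

Let $E$ be a Euclidean space and $G$ a symmetric matrix on $E$. For $a,b\in E$, the *step* $(a,b)$ is the map
$$G\mapsto G+[a,\,Gb]\;C(\sigma_0+a^\top b,\;q_0+b^\top Gb)\;[a,\,Gb]^\top. \tag{7}$$

**Lemma 1.** *Let $G_i$ result from applying the steps $(a_1,b_1),\dots,(a_i,b_i)$ to $I$. In $E\oplus\mathbb R^r$, set*
$$s_i=(a_i,\;\sigma_0q_0^{-1/2}e_i),\qquad y_i=(b_i,\;q_0^{1/2}e_i).$$
*Then $G_i$ is the $E$-block of $H_i$.*

*Moreover, there is an $\varepsilon_0>0$, independent of $r$ and $E$, with the following property. If $\sum_i(\|a_i\|^2+\|b_i\|^2)\le\varepsilon_0$, even for complex vectors, then all steps are defined and $\|G_i\|\le2$. In the real case, the pairs are then admissible.*

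*Proof.* By induction, $H_{i-1}$ fixes $(0,e_j)$ for $j\ge i$. Hence $H_{i-1}y_i$ has $E$-component $G_{i-1}b_i$, and $q_i=q_0+b_i^\top G_{i-1}b_i$. Also $\sigma_i=\sigma_0+a_i^\top b_i$. This proves the first claim.

Let $C$ be holomorphic with $\|C\|\le K$ on a closed bidisc of radius $\varrho<\sigma_0$ about $(\sigma_0,q_0)$. While $\|G\|\le2$, the arguments in (7) lie within $2(\|a\|^2+\|b\|^2)$ of the center. The increment then has norm at most $4K(\|a\|^2+\|b\|^2)$. It suffices to take $\varepsilon_0=\min\{\varrho/2,1/(4K)\}$. ∎

These pairs are small perturbations of coordinate steps on a quadratic with Hessian $(q_0/\sigma_0)I$. In particular, they can be made to satisfy the curvature conditions of [5] for any thresholds $0<m<M$.

Three properties follow directly from (7):

- The null step $(0,0)$ does nothing, so it can be used as padding.
- The steps $(a,b)$ and $(-a,-b)$ coincide.
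- If $a$ and $b$ lie in a coordinate subspace $J$, the new $J$-block depends only on the old one. If $G$ is also block diagonal for $J\oplus J^\perp$, nothing else changes.

Now suppose that the rule is not Riccati. Choose $\zeta\in\mathbb R^2$ such that, at $(\sigma_0,q_0)$,
$$\kappa_0=\zeta^\top C\zeta\ne0,\qquad\kappa_1=\zeta^\top\Delta\zeta\ne0 .$$
To *load* vectors $w_j$ means to apply the steps $(\zeta_1w_j,\zeta_2w_j)$.

Let $J,J'$ be orthogonal coordinate subspaces, with vectors $v_j\in J$ and $u_j\in J'$. To *probe* from $J$ into $J'$ with parameters $\lambda,\mu$ means to apply, for each $j$ in turn, the two steps
$$(\lambda\zeta_1u_j,\;\lambda\zeta_2u_j+\mu v_j),\qquad(\lambda\zeta_1u_j,\;\lambda\zeta_2u_j-\mu v_j).$$

**Lemma 2.** *(a) Loading turns $I$ into $I+\kappa_0\sum_jw_jw_j^\top$, up to terms of degree at least four in the $w_j$.*

*(b) After probing the matrix $G\oplus I$ on $J\oplus J'$, the $J'$-block $Q$ is even in $\lambda$ and in $\mu$, and*
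$$\operatorname{coef}_{\lambda^2\mu^2}Q=2\kappa_1\sum_j(v_j^\top Gv_j)\,u_ju_j^\top .$$

*Proof.* (a) In each step, $[a,Gb]=w_j\zeta^\top$ up to cubic terms, and the arguments of $C$ move by quadratic terms.

(b) Write the current matrix as $\hat G=\begin{pmatrix}P&N\\N^\top&Q\end{pmatrix}$. Reflecting $J$ changes the sign of $\mu$, and reflecting $J'$ changes the sign of $\lambda$. Hence $P$ and $Q$ are even in both parameters, and $N$ is odd in both. Also $P=G+O(\mu^2)$ and $Q=I+O(\lambda^2)$. Put $N_1=\operatorname{coef}_{\lambda\mu}N$.

Consider one step, with $u=u_j$ and $v=\pm v_j$. The $J$-rows of $[a,\hat Gb]$ equal $\mu\,Gv\,e_2^\top$ up to cubic terms. Its $J'$-rows equal
$$\lambda\big(u\zeta^\top+\mu^2N_1^\top v\,e_2^\top+O(\lambda^2)+O(\mu^4)\big).$$
The middle factor in (7) is
$$C+\mu^2(v^\top Gv)\,\partial_qC+O(\lambda^2)+O(\mu^4),$$
with $C$ and $\partial_qC$ evaluated at $(\sigma_0,q_0)$. Let $\chi=e_2^\top C\zeta$. The step adds $\chi\,Gvu^\top$ to $N_1$, and it adds
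$$(\zeta^\top\partial_qC\,\zeta)(v^\top Gv)\,uu^\top+\chi\,(N_1^\top vu^\top+uv^\top N_1)$$
to $\operatorname{coef}_{\lambda^2\mu^2}Q$.

Suppose that $N_1=0$ before the two steps with index $j$, as it is initially. Then $N_1=\chi Gv_ju_j^\top$ between them, and $N_1=0$ after them. Their combined contribution is
$$2(\zeta^\top\partial_qC\,\zeta-\chi^2)(v_j^\top Gv_j)\,u_ju_j^\top,$$
and $\zeta^\top\partial_qC\,\zeta-\chi^2=\kappa_1$. ∎

### 3.2. Inner products in a single product

An *inner-product algorithm* may form linear combinations of $s_1,y_1,\dots,s_r,y_r,z$ and request the inner product of any two combinations. Its coefficients and its decision to stop are arbitrary functions of the earlier answers. On every admissible input, it must output a combination equal to $H_rz$. Only the inner products are counted. The two-loop recursion, the nested loops of [5], and the compact representations all fit this model.

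**Theorem 1.** *Let $r\geq3$ and $d\ge2r+1$. If a rule is both flat and Riccati, then $3r$ inner products suffice. For every other rule, each inner-product algorithm uses at least $\lfloor r/3\rfloor^2-1$ inner products on some input.*

*Proof.* The upper bound was shown after (5). Put $n=\lfloor r/3\rfloor$. Given the earlier answers, each answer is a linear function of the Gram matrix of the input vectors.

*Case 1: the rule is not Riccati.* For small $X\in\mathbb R^{n\times n}$, let $w_1,\dots,w_n,v_1,\dots,v_n\in J=\mathbb R^{2n}$ be the columns of
$$\begin{pmatrix}I&X\\X^\top&I\end{pmatrix}^{1/2}.$$
Let $z$ be a unit vector spanning $J'=\mathbb R$. Load the vectors $\epsilon w_j$, probe with these $v_j$ and $u_j=z$, and pad to $r$ steps. Lemma 1 realizes these steps in dimension $2n+1+r\le d$.

The function $f=z^\top H_rz$ is analytic in $(\epsilon,\lambda,\mu,X)$ near zero and even in each of $\epsilon,\lambda,\mu$. It depends only on the Gram matrix of the input. That matrix is affine in $X$ and involves $X$ only through $\epsilon\mu X$. Also $f=1$ when $\lambda=0$. Therefore
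$$f-f|_{X=0}=\epsilon^2\lambda^2\mu^2\,g(\epsilon,\lambda,\mu,X)$$
with $g$ analytic. By Lemma 2,
$$g(0,0,0,X)=2\kappa_0\kappa_1\sum_{i,j}(w_j^\top v_i)^2=2\kappa_0\kappa_1\|X\|_F^2 .$$
We can thus fix small nonzero $\epsilon,\lambda,\mu$ such that the Hessian of $f$ in $X$ is definite at $X=0$.

Suppose that the algorithm uses $k$ inner products at $X=0$. Add one more, between its output and $z$. If $k+1<n^2$, these $k+1$ affine functions of $X$ are all constant on some line through zero. The algorithm behaves identically on this line, so $f$ is constant on it near zero. This contradicts definiteness.

*Case 2: the rule is Riccati but not flat.* Here $\gamma\not\equiv0$, since otherwise $\partial_q\beta=\beta\gamma=0$. Put $\nu=-1/\gamma(\sigma_0,q_0)$. By (6), the step $(0,b)$ is
$$G\mapsto G-\frac{Gbb^\top G}{\nu+b^\top Gb},$$
which adds $bb^\top/\nu$ to $G^{-1}$. For small $B=[b_1,\dots,b_r]$, we obtain
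$$G_rz=z-BW^{-1}B^\top z,\qquad W=\nu I+B^\top B. \tag{8}$$

Take $z,b_1,\dots,b_r$ linearly independent in $E=\mathbb R^{r+1}$, with $\|z\|=1$ and $B^\top z=p\ne0$ fixed. Then $W$ can range over a small open ball $\mathcal U$ of invertible symmetric matrices, and the Gram matrix of the input is affine in $W$. Comparing $E$-components with (8) shows that the output coefficients of the $y_i$ form the vector $-x(W)$, where $x(W)=W^{-1}p$. The answers must therefore determine $x(W)$.

At any time, the matrices consistent with the answers form a set $\mathcal L\cap\mathcal U$. Here $\mathcal L$ is an affine space, and the codimension of its direction space $\mathcal K$ is at most the number of answers. Define
$$\operatorname{rk}\mathcal L=\max_{W\in\mathcal L\cap\mathcal U}\dim\{Nx(W):N\in\mathcal K\}.$$
This is the maximal rank of the differential $N\mapsto-W^{-1}Nx(W)$ of $x$ on $\mathcal L\cap\mathcal U$. It equals $r$ initially and must equal $0$ when the algorithm stops.

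Answer each request according to a matrix attaining the maximum. Then the rank falls by at most one per answer, so at some time it equals $n$. At that time, $x(\mathcal L\cap\mathcal U)$ contains linearly independent vectors $x_1,\dots,x_n$.

The map $N\mapsto(Nx_1,\dots,Nx_n)$ has rank $rn-n(n-1)/2$ on all symmetric matrices. On $\mathcal K$, its rank is at most $n^2$. Hence
$$\operatorname{codim}\mathcal K\ge rn-n(n-1)/2-n^2\ge n^2. \qquad ∎$$

The order $r^2$ is sharp, because the whole Gram matrix determines the output coefficients.

**Corollary 1.** *BFGS is the only rule in the Broyden family (3) whose products can be computed with $o(r^2)$ inner products. L-S-BFGS needs $\Theta(r^2)$ inner products for every $\tau>0$.*

*Proof.* Combine Theorem 1 with Section 2.1. ∎

Exchanging $s$ and $y$ turns the DFP rule into the direct BFGS update. Thus multiplying by the L-BFGS *Hessian* approximation also needs $\Theta(r^2)$ inner products, although multiplying by its inverse needs at most $3r$.

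### 3.3. Arithmetic cost of a single product

We now allow access to individual coordinates. A *program* is a straight-line program with real constants and the operations $+,-,\times,\div$. It needs to be correct only on some nonempty open set of inputs. This also covers finite computation trees with comparisons, since one branch is followed on an open set. The *length* of a program is its number of multiplications and divisions, with multiplication by constants free.

Let $\underline R(n,h,n)$ be the border rank of the tensor for multiplying an $n\times h$ matrix by an $h\times n$ matrix. This is the least $R$ such that the tensor is a limit of tensors of rank at most $R$. Let $\omega(1,a,1)$ be the exponent of the arithmetic cost of this product for $h=\Theta(n^a)$, and let $\omega=\omega(1,1,1)$. We use two published facts:

- If a rational function has a program of length $L$, its gradient has one of length at most $3L$ [2].
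- Border rank has the same exponent as arithmetic cost: $\underline R(n,h,n)=n^{\omega(1,a,1)+o(1)}$ for $h=\Theta(n^a)$ [3, 13].

**Lemma 3.** *If a rational function $g$ has a program of length $L$, then $D^3g$ has border rank at most $6L$ at every point where $g$ is regular.*

*Proof.* Take a program of length at most $3L$ for $\nabla g$, and a point at which it does not divide by zero. Following [18], expand every intermediate result to second order at that point.

The quadratic part of a product is a linear combination of earlier quadratic parts and one product of two linear forms. The same holds for a quotient $w=u/v$, as is seen from $u=vw$. Thus the quadratic parts of all components of $\nabla g$ are spanned by $3L$ such products. Polarization gives $\operatorname{rank}D^3g\le6L$.

Such points are dense, and $D^3g$ is continuous wherever $g$ is regular. ∎

**Theorem 2.** *Let the rule be non-Riccati, $r\ge6$, and $d\ge2r$. Every program for $H_rz$ has length at least*
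$$\tfrac1{162}\,\underline R\big(\lfloor r/3\rfloor,\lfloor d/4\rfloor,\lfloor r/3\rfloor\big)-d .$$
*For fixed $a\ge1$ and $d=\Theta(r^a)$, the optimal number of arithmetic operations is $r^{\omega(1,a,1)+o(1)}$.*

*Proof.* Let the program have length $L$. Then $f=z^\top H_rz$ has a program of length at most $L+d$.

Put $n=\lfloor r/3\rfloor$ and $h=\lfloor d/4\rfloor$. Take $J=\mathbb R^n\oplus\mathbb R^h$, and let the unit vector $z$ span $J'=\mathbb R$. Let $X_1,X_3\in\mathbb R^{h\times n}$ and $X_2\in\mathbb R^{n\times n}$. Load $w_j=(\epsilon e_j,X_1e_j)$. Then probe with $v_i=(X_2e_i,X_3e_i)$, $u_i=z$, and $\mu=1$, and pad to $r$ steps.

The resulting input has dimension $n+h+1+r\le d$ and is affine in $(\epsilon,\lambda,X_1,X_2,X_3)$. Let $P_0$ be its value at the origin. The function $f$ is regular at $P_0$.

By Lemma 2, the part of $f$ that is quadratic in $\lambda$, in the $w_j$, and in the $v_i$ equals
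$$2\kappa_0\kappa_1\lambda^2\,\|\epsilon X_2+X_1^\top X_3\|_F^2 .$$
Let $g=\partial_\epsilon\partial_\lambda^2f$, regarded as a directional derivative on the whole input space. Restrict the three arguments of $D^3g(P_0)$ to the directions $X_1$, $X_2$, and $X_3$. The result is
$$8\kappa_0\kappa_1\operatorname{tr}(X_2^\top X_1^\top X_3),$$
a nonzero multiple of the matrix multiplication tensor. By the product and quotient rules, each directional derivative at most triples the length. Lemma 3 now gives $\underline R(n,h,n)\le6\cdot27\,(L+d)$.

For the upper bound, let $\Psi=[s_1,\dots,s_r,y_1,\dots,y_r]$ and compute $\Psi^\top[y_1,\dots,y_r]$ in $r^{\omega(1,a,1)+o(1)}$ operations. Represent each $s_i$ and each $H_ky_j$ by $2r$ coordinates with respect to $\Psi$. Their inner products with the $y_j$ then have length $2r$.

We find the vectors $H_{i-1}y_i$ and the matrices $C(\sigma_i,q_i)$ by bisection. Given $H_ky_j$ for $k<j\le k+2l$, first treat the first half recursively. Next, sum (1) over that half to obtain $H_{k+l}y_j$ for the second half. This takes two matrix products of cost $O(rl^{\omega+\varepsilon-1})$, for any fixed $\varepsilon>0$. Then treat the second half recursively.

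The total cost of the bisection is $O(r^{\omega+\varepsilon})$, and $\omega\le\omega(1,a,1)$. Finally, (1) yields $H_rz$ in $O(dr)$ further operations. ∎

In particular, an $O(dr)$ algorithm for a single L-S-BFGS product would prove $\omega=2$.

For Riccati rules that are not flat, (8) shows that an algorithm valid on all admissible inputs solves the ridge equations $(\nu I+B^\top B)x=B^\top z$ for every small dense $B$. We do not know whether these rules are as hard as matrix multiplication.

### 3.4. Cost of a sliding window

Propositions 1 and 3 avoid the preceding bounds by reusing work between iterations. The next theorem shows what extending them to any other rule would entail.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let the rule be neither flat nor Riccati. Suppose that, for $d=2r$, an algorithm performs up to $2r$ sliding-window iterations in $T(r)$ operations in total, with errors at most $r^{-c}\|z_k\|$. Then the 4-cliques of a graph on $n$ vertices can be counted with $O(T(9n)+n^2)$ arithmetic operations and comparisons.*

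*Proof.* Let $A$ be the adjacency matrix, with columns $A_1,\dots,A_n$. Put $A_{n+1}=0$ and $D_k=\operatorname{diag}(A_k)$. Let $E$ be the orthogonal sum of $J_1,J_2\cong\mathbb R\oplus\mathbb R^n$ and $K_1,\dots,K_4\cong\mathbb R^n$. Put $K_*=K_1$ if $\gamma\not\equiv0$, and $K_*=K_3$ otherwise. The stream has five stages.

1. For $l=1,\dots,n$ and, within each $l$, for $t=1,2$, load the vector $(\epsilon_t,\;\epsilon_t'(A_l-A_{l+1}))\in J_t$.
2. For $t=1,2$, probe from $J_t$ into $K_t$ with parameters $\lambda_t,\mu_t$ and vectors $v_j=(1,e_j)$, $u_j=e_j$, for $j\le n$.
3. For $j=1,\dots,n$, apply the step $(a_j,b_j)$ with $b_j=(\nu_1e_j,\nu_2A_j)\in K_1\oplus K_2$. Take $a_j=0$ if $\gamma\not\equiv0$, and $a_j=\nu_3e_j\in K_3$ otherwise.
4. Probe from $K_*\oplus K_2$ into $K_4$ with parameters $\lambda_3,\mu_3$ and vectors $v_i=(A_i,\nu_4A_i)$, $u_i=e_i$, for $i\le n$.
5. Apply $2n-2$ null steps.

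The first four stages contain $r=9n$ steps. Convert all steps into pairs as in Lemma 1, with one extra coordinate per pair. The dimension is $17n\le2r$.

For $k=1,\dots,n$, consider the window after $r+2(k-1)$ pairs. It contains the loads with $l\ge k$, followed by stages 2–4 and null steps. We follow one Taylor coefficient through this window.

*Stages 1 and 2.* The sum over $l\ge k$ telescopes. By Lemma 2(a), the $\epsilon_t\epsilon_t'$-coefficient of the $J_t$-block after stage 1 is
$$\kappa_0\begin{pmatrix}0&A_k^\top\\A_k&0\end{pmatrix}.$$
After stage 2, the block on $K_1\oplus\dots\oplus K_4$ is $Q_1\oplus Q_2\oplus I\oplus I$, where $Q_t$ depends only on $\epsilon_t,\epsilon_t',\lambda_t,\mu_t$. By Lemma 2(b),
$$\operatorname{coef}_{\epsilon_t\epsilon_t'\lambda_t^2\mu_t^2}Q_t=4\kappa_0\kappa_1D_k. \tag{9}$$

*Stage 3.* Let $R$ be the $(K_*,K_2)$-block after this stage. If $\gamma\not\equiv0$, expanding (7) to second order gives
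$$\operatorname{coef}_{\nu_1\nu_2}R=\gamma(\sigma_0,q_0)\,Q_1AQ_2 .$$
If $\gamma\equiv0$, the block on $K_1\oplus K_2$ does not change during the stage, and
$$R=\nu_2\nu_3\sum_j\beta\big(\sigma_0,\;q_0+\nu_1^2(Q_1)_{jj}+\nu_2^2A_j^\top Q_2A_j\big)\,e_jA_j^\top Q_2 .$$
Writing $\operatorname{Diag}$ for the diagonal part, we get
$$\operatorname{coef}_{\nu_1^2\nu_2\nu_3}R=\partial_q\beta(\sigma_0,q_0)\operatorname{Diag}(Q_1)\,AQ_2 .$$
The constant is nonzero because the rule is not flat.

In both cases, the coefficient is bilinear in $(Q_1,Q_2)$. By (9), a fixed Taylor coefficient of $R$ is a fixed nonzero multiple of $D_kAD_k$.

*Stage 4.* Query this window with $z=A_k\in K_4$. By Lemma 2(b), the $\lambda_3^2\mu_3^2\nu_4$-coefficient of $z^\top Hz$ is $4\kappa_1\sum_iA_{ki}\,A_i^\top RA_i$.

Let $F$ be the sum of $z^\top Hz$ over the $n$ windows, a function of at most 14 parameters. We have shown that one of its Taylor coefficients, of degree at most 21, equals a nonzero constant times
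$$\sum_{k,i}A_{ki}\,A_i^\top D_kAD_kA_i=\sum_{k,i,j,l}A_{ki}A_{kj}A_{kl}A_{ij}A_{jl}A_{li}.$$
This is 24 times the number of 4-cliques. Neither the monomial nor the constant depends on the graph or on $n$.

*Recovering the coefficient.* If all parameters have modulus at most $\varrho\le1$, the squared norms of the steps sum to $O(n^2\varrho^2)$. By Lemma 1, $F$ is holomorphic and bounded by $2n^2$ on a polydisc of radius $\Theta(1/n)$. For real parameters in this polydisc, every window is admissible. Cauchy's estimates bound the derivatives of $F$ of order at most 22 by $O(n^{24})$ on the polydisc of half that radius.

A mixed forward difference quotient with spacing $n^{-25}$ therefore gives the required derivative with error $O(1/n)$. It uses a bounded number of runs of the algorithm. The errors of these runs contribute $O(n^{2}r^{-c}n^{25\cdot21})$, which is $O(1/n)$ for $c=528$. For large $n$, rounding yields the exact count. Forming the inputs and the values of $F$ costs $O(n^2)$ per run. ∎

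Thus a cost of $O(r^\vartheta)$ per iteration, with $\vartheta\ge2$, gives an $O(n^{1+\vartheta})$ algorithm for counting 4-cliques. A cost of $O(dr)$ would give $O(n^3)$. The standard bound, even for detection, is $n^{\omega(1,2,1)+o(1)}$ [9], and we know of no cubic algorithm. If none exists, the flat and Riccati rules are exactly the rules with linear sliding-window cost.

## 4. Conclusion

The nested loops of L-S-BFGS reflect a real obstruction. For every positive noise parameter, the defect (4) is nonzero. A single product then needs quadratically many inner products and has the arithmetic exponent of matrix multiplication. The same classification explains why BFGS is alone in the family (3) in having a two-loop recursion.

An optimizer can still avoid this cost. Algorithm 1 produces the exact L-S-BFGS directions with about twice the multiplications of L-BFGS when $r\ll d$. Proposition 2 gives unbiased directions at the cost of L-BFGS. We have not tested either method in floating-point arithmetic. For $r^2\ll d$, stored compact representations also give a cost of order $dr$, so Theorem 3 matters only for long memories.

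The lower bounds treat the curvature pairs as arbitrary input and do not account for other information that an optimizer may hold. They do not cover self-scaling updates or coefficients that depend on $s^\top H^{-1}s$. The arithmetic complexity of a single DFP or SR1 product remains open.
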